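# Topology Inference from Network-Coded Subspaces over Every Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under randomized network coding, the subspaces that nodes receive depend on the network topology. Jafari Siavoshani, Fragouli and Diggavi showed that two snapshots of these subspaces identify an acyclic network, if the field size $q$ tends to infinity and no two nodes hold the same subspace. We study the same synchronous, lossless protocol over any fixed field, on directed networks that may have cycles. The number of source packets is assumed large enough relative to the observation time. If no two nodes have the same nearest minimum cut, a *single* snapshot at time $t$ identifies the network with error probability $O(1/t)$. For an *arbitrary* network, $O(q^{\sigma+1}\log(\vartheta/\delta))$ suitably spaced snapshots give error at most $\delta$. Here $\vartheta$ is the number of nodes and $\sigma$ is the largest excess of a node's incoming rate over its min-cut. For $\sigma\ge1$ and prescribed snapshot times, this number is optimal in the worst case, up to an absolute constant.

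## I. Introduction

In randomized network coding, nodes forward random linear combinations of the packets they hold [2], [3]. Each node thus accumulates a subspace of the source space. Jafari Siavoshani, Fragouli and Diggavi [1] observed that these subspaces can reveal the network topology without any probing.

Their main result on general topologies [1, Theorem 4] assumes that the node subspaces are pairwise distinct at some time. Two consecutive snapshots then identify the network with probability $1-O(q^{-1})$. They give sufficient conditions for distinctness in acyclic networks whose nodes wait before transmitting [1, Theorem 5]. For trees with suitable rates and waiting times, one snapshot suffices [1, Theorem 3].

These results give no vanishing error over a fixed field such as $\mathbb F_2$, and they do not apply when two nodes hold the same subspace. We remove both restrictions. We keep the synchronous, lossless, single-source model, allow cycles, and assume that the source has sufficiently many packets.

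We first show that one snapshot suffices well beyond trees. Call two nodes *twins* if the minimum cuts nearest to them coincide. In a network without twins, one snapshot at time $t$ has error $O(1/t)$ over every fixed field, even if no node waits. For acyclic networks with suitably staggered waiting times, one snapshot also suffices in the large-field limit of [1] (Theorem 2).

We then drop the condition on the network. Every network is identified with error at most $\delta$ from $O(q^{\sigma+1}\log(\vartheta/\delta))$ spaced snapshots (Theorem 3). For $\sigma\ge1$, no method with prescribed snapshot times does better in the worst case (Theorem 4). In this worst case, a larger field makes inference harder.

Both results exploit non-innovative packets, which the large-field limit discards. A node that receives one falls behind by a dimension. If its incoming edges have no spare rate, these losses accumulate and separate its subspace from the others. If they have spare rate, the separation is temporary but recurs.

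Section II gives the model. Section III develops the subspace properties, and Section IV applies them to topology inference. Section V concludes, and the Appendix contains the proofs for Section III.

### A. Related Work

The closest work is [1], from which we take the model and the rule of choosing the smallest subspace that contains the traffic on an edge. Sharma *et al.* [4] and Yao *et al.* [5] infer the topology from a receiver's observations, assuming that it knows the nodes' random codebooks. Sattari *et al.* [6] use active probes. As in [1], we use reports from all nodes and need neither codebooks nor probes.

For binary codes on lossless line networks, logarithmic upper bounds on the rank loss follow from Pakzad *et al.* [7], Maymounkov *et al.* [8], and Heidarzadeh and Banihashemi [9]. Inference requires a bound in the other direction, showing that subspaces drift apart. Lemmas 4 and 5 supply it for general networks.

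Following one linear functional through the network, as we do in Lemma 3, is Haeupler's projection analysis [10]. Our free process corresponds to the auxiliary encoding vectors of Lun *et al.* [11]. The lattice structure of minimum cuts is classical [12], as is the Bhattacharyya argument used in Theorem 3.

## II. Models: Network and Observations

### A. Notation

For subspaces $\Pi,\Pi'$ over $\mathbb F_q$, let
$$\gamma(\Pi,\Pi')=\dim(\Pi+\Pi')-\dim\Pi'.$$
A uniform vector of $\Pi$ lies in $\Pi'$ with probability $q^{-\gamma(\Pi,\Pi')}$. The quantity $\gamma$ is nondecreasing in $\Pi$ and nonincreasing in $\Pi'$. It does not increase when a linear map is applied to both subspaces. The subspace distance is $d_S(\Pi,\Pi')=\gamma(\Pi,\Pi')+\gamma(\Pi',\Pi)$.

The network is a directed graph $G=(V,E)$ with $\vartheta$ nodes and $\xi$ edges, without loops or parallel edges. Every node is reachable from a known source $S$. Each edge $e$ has a positive integer rate $r_e$.

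For $U\subseteq V\setminus\{S\}$, let $\operatorname{In}(U)$ be the set of edges entering $U$ and $\rho(U)$ their total rate. The min-cut of a nonempty set $X\subseteq V\setminus\{S\}$ is
$$c(X)=\min\{\rho(U):X\subseteq U\subseteq V\setminus\{S\}\}.$$
For a node $v\ne S$ we write $\rho_v$ and $c_v$, with maxima $\rho_{\max}$ and $c_{\max}$. The *surplus* of the network is
$$\sigma=\max_{v\ne S}(\rho_v-c_v).$$

### B. Network Operation

The source holds $\Pi_S=\mathbb F_q^n$, and all other nodes start with the zero subspace. Each node $u$ has a fixed waiting time $\tau_u\in\{0,\dots,t_0\}$. In every slot $t>\tau_u$, each edge $e$ leaving $u$ carries $r_e$ uniform vectors of $\Pi_u(t-1)$. Given the past, all packets of a slot are independent.

Let $\Pi_e(t)$ be the span of the packets carried by $e$ through slot $t$. For $v\ne S$, the subspace $\Pi_v(t)$ is the sum of $\Pi_e(t)$ over the edges entering $v$. Put $\Pi_X(t)=\sum_{v\in X}\Pi_v(t)$ and $d_X(t)=\dim\Pi_X(t)$. For $U\subseteq V\setminus\{S\}$, the packets that entered $U$ span $\Pi_U(t)$. Hence
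$$d_X(t)\le c(X)\,t. \tag{1}$$

We write $\mathcal H_t$ for the history through slot $t$. The letter $C$ denotes constants that may depend on $G$, its rates, $q$ and $t_0$, but not on $t$ or $n$.

### C. Input to the Algorithms

As in [1, Section IV-B], a *snapshot* at time $t$ lists the subspaces $\Pi_e(t)$ on the incoming edges of every node. An edge is known by its head and a local index. To *identify* the network is to find the tail of every edge.

## III. Properties of Collected Subspaces over a Fixed Field

We now determine how the collected subspaces grow and when they separate. All proofs for this section are in the Appendix.

### A. Minimum Cuts

A set $U\subseteq V\setminus\{S\}$ is *closed* if every node outside $U$ can be reached from $S$ by a path avoiding $U$. Let $\mathcal M(X)$ be the family of closed sets $U\supseteq X$ with $\rho(U)=c(X)$. A nonempty closed set is *tight* if $\rho(U)=c(U)$. Every member of $\mathcal M(X)$ is tight.

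**Lemma 1.**

(a) *The family $\mathcal M(X)$ is nonempty and closed under intersection. In particular, $\mathcal M(v)$ has a least member $D_v$.*

(b) *If $u\in D_w$, then $D_u\subseteq D_w$.*

(c) *If $\rho_v=c_v$, then $\operatorname{In}(D_v)=\operatorname{In}(v)$.*

**Definition 1.** The *nearest minimum cut* of $v$ is $\operatorname{In}(D_v)$. Distinct nodes $u,w\ne S$ are *twins* if $D_u=D_w$. The *height* $h(X)$ is the largest $h$ for which $\mathcal M(X)$ contains a chain $U_0\subsetneq\dots\subsetneq U_h$.

By Lemma 1(c), a network with $\sigma=0$ has no twins. This includes the butterfly network and all directed trees satisfying the rate assumption of [1].

**Example 1.** Let $S\to A$ have rate 1, and let $A\to B_1$ and $A\to B_2$ have rate $r$, as in [1, Examples 1 and 2]. If $r=1$, then $D_{B_i}=\{B_i\}$ and there are no twins. Here $h(B_i)=1$ and $h(\{B_1,B_2\})=0$. If $r\ge2$, the edge $S\to A$ is the nearest minimum cut of all three nodes, so they are twins. ∎

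### B. The Free Process

To remove the dependence on $n$, we use the *free process*. In it, $\Pi_S$ has a countably infinite basis, and every source packet is a basis vector that has not been sent before. The other nodes operate as usual, and (1) still holds. Let $F_a$ be the span of the source packets sent through slot $a$. The *standard process* is the free process with all waiting times zero.

**Lemma 2.**

(a) *Let the linear map $\varphi$ send the basis vectors to independent uniform vectors of $\mathbb F_q^n$, independently of the free process. The image of the free process has the law of the actual process. For a fixed subspace $\Pi$ of dimension $d$,*
$$\mathbb P[\varphi\text{ is not injective on }\Pi]\le q^{d-n},\qquad \mathbb E[\min(d,n)-\dim\varphi(\Pi)]\le1.$$

(b) *For $a\ge t_0$, the subspaces $\Pi_v(a+t)$, $t\ge0$, taken modulo $F_a$, form a standard process independent of $\mathcal H_a$.*

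Let $g_X(t)=\mathbb E[d_X(t)-d_X(t-1)]$ in the standard process. Passing to a quotient cannot increase a gain in dimension. Thus Lemma 2(b) gives, in the free process,
$$\mathbb E[d_X(s)-d_X(s-1)\mid\mathcal H_a]\ge g_X(s-a),\qquad s>a\ge t_0. \tag{2}$$
Taking $a=1$ in the standard process shows that $g_X$ is nondecreasing.

### C. Growth and Separation

We first bound the rank loss from above.

**Lemma 3.** *In the standard process,*
$$\mathbb E\,q^{-d_X(t)}\le C\,t^{h(X)}q^{-c(X)t}\qquad(t\ge1), \tag{3}$$
$$g_X(t)\ge c(X)-\frac{\vartheta}{t}\Big(c(X)+\log_2\frac{\mathrm e\,t}{\vartheta}\Big)\qquad(t\ge\vartheta). \tag{4}$$

The next lemma is the main step. If a set rarely receives a non-innovative packet, then it must lack much of what the nodes outside it hold. For $s>t_0$, let
$$\ell_U(s)=\rho(U)-\mathbb E[d_U(s)-d_U(s-1)]$$
be the expected number of non-innovative packets entering $U$ in slot $s$.

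**Lemma 4.** *In the free process, let $U$ be nonempty and closed, and let $x\notin U\cup\{S\}$. For $a\ge t_0$ and $j\ge1$,*
$$\mathbb E\,q^{-\gamma(\Pi_x(a+j),\Pi_U(a+j))}\le \vartheta q\max_{a<s\le a+j}\ell_U(s)+\mathbb P[\operatorname{Bin}(j,1-1/q)<\vartheta].$$

For tight sets, Lemmas 3 and 4 together give a bound that depends only on time.

**Lemma 5.** *In the free process, if $U$ is tight and $x\notin U\cup\{S\}$, then*
$$\mathbb E\,q^{-\gamma(\Pi_x(t),\Pi_U(t))}\le C/t\qquad(t\ge1).$$

This determines the exact logarithmic correction to the min-cut rate of [1, Theorem 2].

**Theorem 1.** *In the actual process, for every nonempty $X\subseteq V\setminus\{S\}$ and all $n,t\ge1$,*
$$\mathbb E\,\Big|d_X(t)-\min\{n,\ c(X)t-h(X)\log_q t\}\Big|\le C.$$

**Corollary 1.** *Let $u,w\ne S$ be distinct, and put*
$$\alpha=2c(\{u,w\})-c_u-c_w,\qquad \beta=h(u)+h(w)-2h(\{u,w\}).$$
*For $t\ge1$ and $n\ge2c_{\max}t$,*
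$$\mathbb E\,\big|d_S(\Pi_u(t),\Pi_w(t))-\alpha t-\beta\log_q t\big|\le C.$$
*Moreover, $\alpha=\beta=0$ if and only if $u$ and $w$ are twins.*

Twins are therefore exactly the pairs whose mean distance stays bounded. Our last lemma implies that even twins hold different subspaces with a probability controlled by the surplus.

**Lemma 6.** *In the free process, let $u,w\ne S$ be distinct, let $s>t_0$, and put $J=d_u(s)-d_u(s-1)$. Then*
$$\mathbb P[\Pi_u(s)\ne\Pi_w(s)\mid\mathcal H_{s-1}]\ge\tfrac23\,q^{-\sigma-1}\big(\mathbb E[J\mid\mathcal H_{s-1}]-c_u+1\big).$$

## IV. Topology Inference

We use two algorithms. Each treats every edge $e$, with head $v$, separately, and ties count as errors.

> **Algorithm 1** (one snapshot, at time $t$). Call $w\ne v$ a candidate if $\Pi_e(t)\subseteq\Pi_w(t)$. Output the candidate with the least $d_w(t)$.

> **Algorithm 2** (snapshots at $s_i$ and $s_i+1$, for $s_1<\dots<s_k$). Call $w\ne v$ a candidate if $\Pi_e(s_i+1)\subseteq\Pi_w(s_i)$ for every $i$. Output the candidate with the least $\sum_i d_w(s_i)$.

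The true tail is always a candidate. For $k=1$, Algorithm 2 is the rule of [1, Theorem 4].

It is enough to analyze both algorithms in the free process. Put
$$\varepsilon(t)=2\xi\vartheta\,q^{\,c_{\max}t+1-n}.$$

**Lemma 7.** *Under the coupling of Lemma 2(a), the outputs in the free and actual processes differ with probability at most $\varepsilon(t)$ for Algorithm 1, and at most $\varepsilon(s_k)$ for Algorithm 2.*

*Proof.* For Algorithm 2, write $t=s_k$. We may assume $\varepsilon(t)<1$. Then $n>c_{\max}t$, so $S$ has strictly the largest dimension in both processes.

Condition on the free process. Candidates remain candidates under $\varphi$. For each edge $e$ and each node $w$ that fails a containment test for $e$, fix one witness vector $z$ and the subspace $\Pi_w(s)$ that misses it. If $\varphi$ is injective on $\Pi_w(s)+\langle z\rangle$, then $w$ still fails. If $\varphi$ is injective on every $\Pi_w(t)$ with $w\ne S$, the dimensions of these nodes are preserved.

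These are at most $2\xi\vartheta$ subspaces, each of dimension at most $c_{\max}t+1$. Lemma 2(a) and a union bound finish the proof. ∎

### A. Topologies without Twins

Consider Example 1 with $r=1$ and no waiting. In the limit $q\to\infty$, the nodes $B_1$ and $B_2$ hold the same subspace. Over a fixed field, Corollary 1 shows that their mean distance is $2\log_q t+O(1)$. This drift is what allows a single snapshot to tell their children apart.

**Theorem 2.** *Let $G$ have no twins.*

(a) *For every field $\mathbb F_q$, all waiting times at most $t_0$, all $n$ and all $t>t_0$, Algorithm 1 identifies $G$ with error probability at most*
$$C/t+\varepsilon(t).$$
*In particular, the error is $O(1/t)$ whenever $n\ge c_{\max}t+\log_q t$.*

(b) *Suppose also that $G$ is acyclic and that $\tau_v\ge\tau_u+\rho_{\max}+2$ for every edge $(u,v)$. Fix $t\ge t_0+\vartheta+\rho_{\max}$ and $n\ge c_{\max}t+2$. Then the error probability is $O(q^{-1})$ as $q\to\infty$.*

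*Proof.* By Lemma 7 we may work in the free process. Fix an edge $e=(u,v)$, and let $y$ be its first packet in slot $t$. If $u=S$, then $y$ is a new basis vector held only by $S$ and $v$, so $S$ is the only candidate.

Let $u\ne S$. An error requires a node $w\notin\{S,u,v\}$ with
$$y\in\Pi_w(t)\quad\text{and}\quad d_w(t)\le d_u(t). \tag{5}$$
Given $\mathcal H_{t-1}$, the packet $y$ is independent of $\Pi_u(t)$ and $\Pi_w(t)$, because it is sent to neither node. Given these as well, the probability that $y\in\Pi_w(t)$ is
$$q^{-\gamma(\Pi_u(t-1),\Pi_w(t))}\le q^{\rho_{\max}}\,q^{-\gamma(\Pi_u(t),\Pi_w(t))}.$$
The second condition in (5) says that $\gamma(\Pi_u(t),\Pi_w(t))\ge\gamma(\Pi_w(t),\Pi_u(t))$. Hence (5) has probability at most
$$q^{\rho_{\max}}\,\mathbb E\,q^{-\max\{\gamma(\Pi_u(t),\Pi_w(t)),\ \gamma(\Pi_w(t),\Pi_u(t))\}}.$$

Since $u$ and $w$ are not twins, Lemma 1(b) gives $u\notin D_w$ or $w\notin D_u$. Also $\Pi_w\subseteq\Pi_{D_w}$ and $\Pi_u\subseteq\Pi_{D_u}$. Summing over $e$ and $w$, the error probability in the free process is at most
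$$\xi\vartheta\,q^{\rho_{\max}}\max_{w\ne S,\ x\notin D_w\cup\{S\}}\mathbb E\,q^{-\gamma(\Pi_x(t),\Pi_{D_w}(t))}. \tag{6}$$
Lemma 5 now proves (a).

For (b), put $b=\rho_{\max}+1$ and $U=D_w$. We show that the expectation in (6) is $O(q^{-b})$. Apply Lemma 4 with $a=t_0$ and $j=t-t_0$. The binomial term is at most $2^jq^{-(j-\vartheta+1)}=O(q^{-b})$.

For the other term, let $N$ be the number of packets entering $U$ through slot $t$, and put $Y=N-d_U(t)\ge0$. For $t_0<s\le t$,
$$q\,\ell_U(s)\le q\,\mathbb EY\le2(\mathbb E\,q^Y-1). \tag{7}$$
By Lemma 2(a), $\mathbb E\,q^{-d_U(t)}$ is the probability that $\Pi_U(t)=0$ in the actual process with $n=1$. In that process, a node holding $\mathbb F_q$ makes each of its packets nonzero independently with probability $1-1/q$.

Split each edge into $r_e$ unit edges. Since $U$ is tight, Menger's theorem gives $\rho(U)$ edge-disjoint paths from $S$ whose last edges are exactly the unit edges entering $U$. Place a token at the start of each path, and advance it whenever the next edge carries a nonzero packet. The tokens move independently. If $\Pi_U(t)=0$, none has arrived by time $t$.

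Consider a path $x_0,\dots,x_m$ whose token has not arrived. Let $i\le m-1$ be the largest index such that the token reached $x_i$ by time $\tau_{x_i}$; the index 0 qualifies. The token then makes a trial in every slot from $\tau_{x_i}+1$ to $t$, with at most $m-1-i$ successes. Its number of failures is thus at least
$$t-\tau_{x_i}-(m-1-i)\ge t-\tau_{x_{m-1}}+b(m-1-i).$$
The case $i=m-1$ has probability at most $q^{-(t-\tau_{x_{m-1}})}$. Each other case has probability at most $2^tq^{-b}$ times this bound.

The exponents $t-\tau_{x_{m-1}}$ sum to $N$ over all paths. Therefore
$$\mathbb E\,q^Y\le(1+\vartheta2^tq^{-b})^{\rho(U)}=1+O(q^{-b}).$$
By (7) and Lemma 4, the bound (6) is $O(q^{-1})$. So is $\varepsilon(t)$, which proves (b). ∎

### B. General Topologies

With twins, a given snapshot may show two equal subspaces. We therefore combine the evidence from several times.

**Theorem 3.** *Let $G$ be any network with surplus at most $\sigma$, with any field $\mathbb F_q$ and any waiting times at most $t_0$. Let $T>16c_{\max}\vartheta$ be an integer, and put $s_i=t_0+iT$. Algorithm 2 identifies $G$ with error probability at most*
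$$\xi\vartheta\exp\Big(-\frac{k}{11\,q^{\sigma+1}}\Big)+\varepsilon(s_k).$$

*Proof.* Work in the free process and fix $e=(u,v)$. As before, no error occurs if $u=S$, and $S$ is never chosen if $u\ne S$. So let $u,w\ne S$ be distinct. Let $y_i$ be the first packet on $e$ in slot $s_i+1$, and define
$$L_i=\mathbf 1\{y_i\in\Pi_w(s_i)\}\;q^{(d_u(s_i)-d_w(s_i))/2}.$$
If $w$ causes an error, then $L_1\cdots L_k\ge1$. Since $y_i$ is uniform in $\Pi_u(s_i)$,
$$\mathbb E[L_i\mid\mathcal H_{s_i}]=q^{-d_S(\Pi_u(s_i),\Pi_w(s_i))/2}. \tag{8}$$

Put $a=s_{i-1}+1$ and $x=(T-1)/\vartheta\ge16c_u$. We have $c_u\le x/16$ and $\log_2(\mathrm e x)\le7x/16$. Thus (4) gives $g_u(T-1)\ge c_u-\frac12$. By (2) and Lemma 6,
$$\mathbb P[\Pi_u(s_i)\ne\Pi_w(s_i)\mid\mathcal H_a]\ge\tfrac13q^{-\sigma-1}.$$
When the two subspaces differ, (8) is at most $2^{-1/2}$. Hence
$$\mathbb E[L_i\mid\mathcal H_a]\le1-\tfrac13(1-2^{-1/2})\,q^{-\sigma-1}\le1-\tfrac1{11}q^{-\sigma-1}.$$

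The variables $L_1,\dots,L_{i-1}$ are determined by $\mathcal H_a$, so
$$\mathbb E[L_1\cdots L_k]\le\exp\big(-k\,q^{-\sigma-1}/11\big).$$
Apply Markov's inequality, sum over $e$ and $w$, and use Lemma 7. ∎

We next show that this number of snapshots cannot be reduced in the worst case. The construction extends Example 1 with $r\ge2$.

**Theorem 4.** *Let $\sigma\ge1$, $\vartheta\ge5$ and $0<\delta\le\frac12$, and let $q$ and $n$ be arbitrary. Suppose a possibly randomized method takes $K$ snapshots at prescribed times. Suppose it identifies, with error at most $\delta$, every directed tree with $\vartheta$ nodes, surplus $\sigma$, rates at most $\sigma+1$ and zero waiting times. Then*
$$K\ge\frac{q^{\sigma+1}}{6}\,\ln\frac{m}{4\delta},\qquad m=\Big\lfloor\frac{\vartheta-1}{4}\Big\rfloor.$$

*Proof.* Put $R=\sigma+1\ge2$. Attach $m$ branches to $S$, each with four nodes $A,B_1,B_2,Z$. The edge $S\to A$ has rate 1, and the edges $A\to B_i$ have rate $R$. Node $Z$ has one incoming edge, of rate 1, whose tail is $B_1$ or $B_2$. Choose these tails independently and uniformly. Attach any remaining nodes directly to $S$ at rate 1.

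We first bound the probability $p$ that, in a given branch, $\Pi_{B_1}=\Pi_{B_2}$ in all snapshots. Let $Q(s)=d_A(s-1)-d_{B_1}(s)$, with $Q(0)=0$. The quotient $\Pi_A(s-1)/\Pi_{B_1}(s-1)$ has dimension at most $Q(s-1)+1$. Each nonzero functional on it vanishes on all $R$ new packets with probability $q^{-R}$, and exactly $q^{Q(s)}-1$ of them do so. Therefore
$$\mathbb E[q^{Q(s)}-1\mid\mathcal H_{s-1}]\le q^{1-R}(q^{Q(s-1)}-1)+(q-1)q^{-R}.$$

Iterate this from any time $a$ with $Q(a)=0$. Since $q^{1-R}\le\frac12$, we get $\mathbb E[q^{Q(s)}-1\mid\mathcal H_a]\le2(q-1)q^{-R}$ for all $s>a$. Hence $\mathbb P[Q(s)>0\mid\mathcal H_a]\le2q^{-R}\le\frac12$. It follows that $Q$ vanishes at all snapshot times with probability at least $(1-2q^{-R})^K$.

Given the trajectory of $A$, the trajectories of $B_1$ and $B_2$ are independent and identically distributed. Jensen's inequality and the bound $1-x\ge4^{-x}$ on $[0,\frac12]$ give
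$$p\ge(1-2q^{-R})^{2K}\ge\exp(-6Kq^{-R}).$$

Exchanging the reports of $B_1$ and $B_2$ turns the law of a branch's observations under one choice of tail into its law under the other. So every observation in which these two reports always agree is equally likely under both choices. The best guess for one branch is therefore correct with probability at most $1-p/2$.

The branches are independent, so $1-\delta\le(1-p/2)^m$. This gives $mp/2\le-\ln(1-\delta)\le2\delta$, and the theorem follows from the bound on $p$. ∎

**Corollary 2.** *Let $\vartheta\ge17$, $0<\delta\le\frac12$ and $r\ge\sigma+1$. Consider all networks with $\vartheta$ nodes, surplus at most $\sigma$, rates at most $r$ and waiting times at most $t_0$. For all sufficiently large $n$, the least number of snapshots at prescribed times that identifies each of them with error at most $\delta$ is*
$$1\quad\text{if }\sigma=0,\qquad\qquad\Theta\big(q^{\sigma+1}\log(\vartheta/\delta)\big)\quad\text{if }\sigma\ge1.$$
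*The implied constants are absolute.*

*Proof.* The class is finite, so for $\sigma=0$ one time $t$ in Theorem 2(a) serves all its members. For $\sigma\ge1$, apply Theorem 3 with $T=16r\vartheta^2+1$ and $k=\lceil11q^{\sigma+1}\ln(2\vartheta^3/\delta)\rceil$. The converse follows from Theorem 4, since $m/(4\delta)\ge\max\{2,\vartheta/(32\delta)\}$. ∎

### C. Practical Considerations

The dependence of Theorem 2(a) on the network size can be made explicit. Take $t=t_0+2a$ with $a\ge\vartheta$. Substituting Lemma 2(b), Lemma 4 and (4) into (6) bounds the error by
$$\xi\vartheta q^{\rho_{\max}}\left[\frac{q\vartheta^2}{a}\Big(c_{\max}+\log_2\frac{\mathrm e a}{\vartheta}\Big)+\mathbb P[\operatorname{Bin}(a,\tfrac12)<\vartheta]\right]+\varepsilon(t).$$
For fixed $q$, bounded $\rho_{\max}$ and large enough $n$, it therefore suffices to take $t-t_0$ polynomial in $\vartheta$ and $1/\delta$.

Algorithm 1 also does not need full descriptions of the subspaces. Extending the random-vector test of [1, Section V], let each node report its dimension, $j$ uniform vectors from each incoming subspace, and $j$ uniform functionals that vanish on its own subspace. A failed containment goes unnoticed with probability at most $2q^{-j}$. Taking $j=\lceil\log_q(2\xi\vartheta/\delta)\rceil$ adds at most $\delta$ to the error. Each subspace then costs $jn$ field symbols, compared with about $n^2/4$ in [1, Section IV-C].

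## V. Conclusions and Discussion

In the synchronous, lossless model with enough source packets, passive topology inference needs neither a large field, nor acyclicity, nor waiting, nor distinct subspaces. One snapshot identifies every network without twins. With positive surplus, the worst-case number of snapshots at prescribed times is of order $q^{\sigma+1}\log(\vartheta/\delta)$.

The absence of twins is exactly the condition for all pairwise subspace distances to diverge, and Theorem 4 shows that it cannot simply be deleted from Theorem 2(a). We do not claim that every individual network with twins needs many snapshots. Characterizing those that do, and extending the results to lossy edges, are left open.

## Appendix: Proofs

**Proof of Lemma 1.** For $U\subseteq V\setminus\{S\}$, let $\bar U$ be the set of nodes that cannot be reached from $S$ by a path avoiding $U$. This is the smallest closed set containing $U$. An edge entering $\bar U$ has a tail that can be so reached, so its head lies in $U$. Thus $\operatorname{In}(\bar U)\subseteq\operatorname{In}(U)$, and $\mathcal M(X)$ is nonempty.

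Intersections of closed sets are closed, and counting edges gives
$$\rho(U\cap U')+\rho(U\cup U')\le\rho(U)+\rho(U').$$
Let $U\in\mathcal M(X)$ and $U'\in\mathcal M(X')$, with $X\subseteq U'$. Since $\rho(U\cup U')\ge c(X')=\rho(U')$, we obtain $U\cap U'\in\mathcal M(X)$. Taking $X'=X$ proves (a). Taking $U=D_u$ and $U'=D_w$ proves (b).

If $\rho_v=c_v$, the closure of $\{v\}$ belongs to $\mathcal M(v)$, so it equals $D_v$. Its entering edges form a subset of $\operatorname{In}(v)$ with the same total rate, which proves (c). ∎

**Proof of Lemma 2.** A linear map sends the uniform distribution on a finite-dimensional subspace to the uniform distribution on its image. Reveal $\varphi$ on each basis vector when that vector is sent. Given the past, the images of the packets in each slot then have the law prescribed in Section II-B.

If $d\le n$, the kernel of $\varphi$ on $\Pi$ contains $(q^d-1)q^{-n}$ nonzero vectors on average. Markov's inequality gives the first bound, and Jensen's inequality gives $\mathbb E\dim\ker(\varphi|_\Pi)\le\log_q2\le1$. If $d>n$, the first bound is trivial, and the second follows by restricting to an $n$-dimensional subspace of $\Pi$.

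For (b), all non-source subspaces at time $a$ vanish modulo $F_a$. Later source packets remain new basis vectors. Given the full past, the other packets of a slot have independent images, each uniform in the image of its sender's subspace. The transition law in the quotient is thus that of the standard process, whatever $\mathcal H_a$ is. ∎

**Proof of Lemma 3.** Write $c=c(X)$ and $h=h(X)$. Consider the actual process with $n=1$ and no waiting, and let $U_t$ be the set of nodes holding the zero subspace. By Lemma 2(a),
$$\mathbb E\,q^{-d_X(t)}=\mathbb P[X\subseteq U_t].$$
The sets $U_t$ are closed and form a decreasing Markov chain. The chain stays in state $U$ with probability $q^{-\rho(U)}$.

Fix a sequence of visited states $U^0\supsetneq\dots\supsetneq U^j\supseteq X$. There are finitely many such sequences, and $j<\vartheta$. If the chain stays at $U^i$ in $m_i$ slots, then $\sum_i m_i=t-j$, and the trajectory has probability at most
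$$q^{-c(t-j)}\prod_i q^{-(\rho(U^i)-c)m_i}.$$
At most $h+1$ of the states have $\rho(U^i)=c$. Once the other holding times are fixed, theirs have a fixed sum, so they can be chosen in at most $(t+1)^h$ ways. Summing over each other holding time contributes a factor at most 2. This proves (3).

The chain moves in fewer than $\vartheta$ slots. So if $X\subseteq U_t$, there are $t-\vartheta$ slots in which it stays at a set containing $X$. A union bound over these sets of slots gives
$$\mathbb E\,q^{-d_X(t)}\le\binom t\vartheta q^{-c(t-\vartheta)}.$$
By Jensen's inequality, $\mathbb E\,d_X(t)\ge ct-c\vartheta-\vartheta\log_2(\mathrm e t/\vartheta)$. Since $g_X$ is nondecreasing, $g_X(t)\ge\mathbb E\,d_X(t)/t$, and (4) follows. ∎

**Proof of Lemma 4.** Put $f_x(s)=\mathbb E\,q^{-\gamma(\Pi_x(s),\Pi_U(s))}$ for $x\ne S$, and $f_S=0$. We claim that for $s>t_0$ and every edge $(x',x)$ with $x',x\notin U$ and $x\ne S$,
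$$f_x(s)\le\tfrac1q f_x(s-1)+\big(1-\tfrac1q\big)f_{x'}(s-1)+(q-1)\ell_U(s). \tag{9}$$

Condition on $\mathcal H_{s-1}$, and write $P=\Pi_x(s-1)$, $P'=\Pi_{x'}(s-1)$ and $W_0=\Pi_U(s-1)$. First reveal one packet $y$ on $(x',x)$, and let $P^+=P+\langle y\rangle$. Then $\gamma(P^+,W_0)=\gamma(P,W_0)+1$ unless $y\in P+W_0$. The latter event is impossible if $x'=S$. Otherwise its probability is
$$q^{-\gamma(P',P+W_0)}\le q^{\gamma(P,W_0)-\gamma(P',W_0)},$$
because $\gamma(P',P+W_0)+\gamma(P,W_0)=\gamma(P+P',W_0)\ge\gamma(P',W_0)$. Averaging, we get
$$\mathbb E\,q^{-\gamma(P^+,W_0)}\le\tfrac1qf_x(s-1)+\big(1-\tfrac1q\big)f_{x'}(s-1).$$

Next reveal the packets $z_1,\dots,z_{\rho(U)}$ entering $U$, one at a time. None of them is $y$. Put $W_i=W_{i-1}+\langle z_i\rangle$, and condition on everything revealed before $z_i$. The value $\kappa=\gamma(P^+,W_{i-1})$ drops by one if
$$z_i\in(P^++W_{i-1})\setminus W_{i-1},$$
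and is unchanged otherwise. This set is a union of $q^\kappa-1$ cosets of $W_{i-1}$.

A new basis vector lies in none of these cosets. A uniform vector of a subspace lies in any one of them with probability either zero or $\mathbb P[z_i\in W_{i-1}]$. The expected increase of $q^{-\kappa}$ is therefore at most
$$(q-1)q^{-\kappa}(q^\kappa-1)\,\mathbb P[z_i\in W_{i-1}]\le(q-1)\,\mathbb P[z_i\in W_{i-1}].$$
After averaging, these bounds sum to $(q-1)\ell_U(s)$. Since $W_{\rho(U)}=\Pi_U(s)$ and $P^+\subseteq\Pi_x(s)$, this proves (9).

Because $U$ is closed, there is a path $S=x_0,\dots,x_m=x$ avoiding $U$, with $m<\vartheta$. Let $\ell=\max_{a<s\le a+j}\ell_U(s)$. The quantity
$$iq\ell+\mathbb P[\operatorname{Bin}(k,1-1/q)<i]$$
bounds $f_{x_i}(a+k)$ when $i=0$ or $k=0$. It also satisfies recursion (9) with equality when $\ell_U(s)$ is replaced by $\ell$. By induction it bounds $f_{x_i}(a+k)$ for all $i\le m$ and $k\le j$. ∎

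**Proof of Lemma 5.** By Lemma 2(b), and because $\gamma$ does not increase in a quotient, it suffices to treat the standard process. There $\ell_U=\rho(U)-g_U$ is nonnegative and nonincreasing.

Let $f(t)$ be the maximum of $1/t$ and all the expectations in the lemma, and put
$$\lambda(t)=1+t\max_{U\text{ tight}}\ell_U(t).$$
Lemma 4 with $a=j=t$ gives
$$f(2t)\le C\lambda(t)/t. \tag{10}$$

For any $X$, take a chain $U_0\subsetneq\dots\subsetneq U_{h(X)}$ in $\mathcal M(X)$ and nodes $x_i\in U_{i+1}\setminus U_i$. By Jensen's inequality,
$$\mathbb E[d_{U_{i+1}}(t)-d_{U_i}(t)]\ge\mathbb E\,\gamma(\Pi_{x_i}(t),\Pi_{U_i}(t))\ge-\log_qf(t).$$
Summing over $i$ and applying (1) to the largest set gives
$$\mathbb E\,d_X(t)\le c(X)t+h(X)\log_qf(t). \tag{11}$$

Now let $U$ be tight. From (10) and (11),
$$\mathbb E\,d_U(2t)\le2\rho(U)t-h(U)\log_qt+C+C\ln\lambda(t).$$
From (3) and Jensen's inequality,
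$$\mathbb E\,d_U(4t)\ge4\rho(U)t-h(U)\log_qt-C.$$
The terms in $\log_q t$ cancel on subtraction, leaving
$$2t\,\ell_U(4t)\le\sum_{2t<s\le4t}\ell_U(s)\le C+C\ln\lambda(t).$$

Thus $\lambda(4t)\le C+C\ln\lambda(t)\le C'+\lambda(t)/2$ for a constant $C'$. It follows that $\lambda$ is bounded on the powers of 4. Since each $\ell_U$ is nonincreasing, $\lambda$ is bounded everywhere. Lemma 4 with $a=\lfloor t/2\rfloor$ and $j=\lceil t/2\rceil$ now gives $f(t)\le C/t$. ∎

**Proof of Theorem 1.** In the standard process, let
$$\Delta=c(X)t-h(X)\log_qt-d_X(t).$$
By (3), $\mathbb E\,q^\Delta\le C$, so $\mathbb E\max(\Delta,0)\le C$. By (11) and the bound $f(t)\le C/t$, we have $\mathbb E\Delta\ge-C$. Hence $\mathbb E|\Delta|\le C$.

With waiting times, passing to the quotient by $F_{t_0}$ changes $d_X(t)$ by at most the constant $\dim F_{t_0}$. By Lemma 2(b), the bound on $\mathbb E|\Delta|$ therefore holds in the free process too. Finally, Lemma 2(a) shows that the actual dimension differs from the minimum of $n$ and the free dimension by at most 1 in mean. ∎

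**Proof of Corollary 1.** We have $d_S(\Pi_u,\Pi_w)=2d_{\{u,w\}}-d_u-d_w$ and $c(\{u,w\})\le2c_{\max}$. Theorem 1 thus gives the expansion, and its proof gives the same expansion in the free process.

If $D_u=D_w$, every member of $\mathcal M(u)$ contains $w$, and conversely. Then $\mathcal M(u)=\mathcal M(\{u,w\})=\mathcal M(w)$, so $\alpha=\beta=0$. Otherwise we may assume $u\notin D_w$, by Lemma 1(b). Lemma 5 and Jensen's inequality then give $\mathbb E\,d_S\ge\log_qt-C$ in the free process, which excludes $\alpha=\beta=0$. ∎

**Proof of Lemma 6.** Write $R=\rho_u$. Define $\psi(0)=0$ and $\psi(j)=q^{j-1-R}$ for $1\le j\le R$. Since $q^i\ge i+1$ for integers $i\ge0$,
$$q^{c_u-1-R}(j-c_u+1)\le\psi(j)\le\tfrac12\qquad(0\le j\le R). \tag{12}$$
Condition on $\mathcal H_{s-1}$ and on $W=\Pi_w(s)$. The second conditioning does not change the law of the packets entering $u$. Let $p=\mathbb P[\Pi_u(s)\ne W]$. We show that $\mathbb E\,\psi(J)\le\frac32p$.

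This is clear if $p=1$, so assume $p<1$. Then $W\supseteq\Pi_u(s-1)$, and the quotient $W/\Pi_u(s-1)$ has some dimension $j\le R$. Also, $u$ receives no packet directly from $S$, since $w$ could not hold it at time $s$.

Suppose $j\ge1$. For $\Pi_u(s)=W$, all $R$ packets must lie in $W$ and span the quotient. Given that they lie in $W$, their images are independent and uniform on subspaces of the quotient.

Replacing one image by a uniform vector of the whole quotient cannot lower the spanning probability. Indeed, that image matters only when the others span a hyperplane, and it then leaves the hyperplane with probability at most $1-1/q$. After $R$ replacements we obtain
$$1-p\le\prod_{i=0}^{j-1}(1-q^{i-R})\le1-\psi(j).$$

Thus $\psi(j)\le p$, which also holds for $j=0$. Consequently,
$$\mathbb E\,\psi(J)\le(1-p)\psi(j)+p/2\le\tfrac32p.$$
Average over $W$, and apply (12) together with $R-c_u\le\sigma$. ∎
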